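# Exact minimax risk for optimal treatment values under batched and sequential sampling of discrete covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the optimal-treatment value can be estimated when the experimenter decides which covariate cells to sample. Treatment and outcome are binary. The covariate has $d$ cells of known mass, each able to supply any number of units, and at most $n$ outcomes are observed. Under i.i.d. sampling with fixed overlap, the minimax squared risk is known to have order $\min\{1,d/(n\log(ed))\}$. We prove that, as $D=\min\{n,d\}\to\infty$, the minimax risks over all sequential designs and over designs with a fixed number $r$ of batches satisfy

$$\mathfrak R^{(\infty)}_{n,d}\sim\frac{\log D}{4\sqrt{2\pi e}\;n},\qquad \mathfrak R^{(r)}_{n,d}\sim\frac{\log D\,\log^{(r+1)}D}{2n},$$

where $\log^{(j)}$ is the $j$-fold logarithm. Choosing the cells thus removes every growth restriction on $d$ for consistency, but no design attains the parametric rate along an unbounded sequence of alphabets. The lower bounds rest on an inequality for the time Brownian motion spends outside a square-root boundary before a stopping time. The upper bounds use multilevel estimators that abandon uninformative cells early.

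## 1 Introduction

The optimal-treatment value is the mean outcome obtained by giving each covariate cell its better arm. With cell masses $p_x$ and arm means $\mu_{0x},\mu_{1x}$, it equals

$$\Psi=\sum_{x=1}^d p_x\max\{\mu_{0x},\mu_{1x}\}.$$

CausalSmith [2026] shows that its minimax squared risk from $n$ i.i.d. observations with fixed overlap has order $\min\{1,d/(n\log(ed))\}$. Two boundaries follow. Consistency requires $d=o(n\log n)$, and the rate $1/n$ requires bounded $d$.

No estimator can improve that rate, but a different way of collecting the data might. For $n>d^2$, the hard submodel in that paper already has known uniform masses and a randomized treatment. The remaining freedom lies in the sampling of the covariate. We therefore give the experimenter control of both cell and arm, and ask for the exact limit of what this achieves.

Let $D=\min\{n,d\}\to\infty$. With known masses and an unlimited supply of units in each cell, Theorem 3 gives the following risks.

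| Design | Minimax squared risk, up to a factor $1+o(1)$ |
|---|---|
| One batch | $\log D\,\log\log D/(2n)$ |
| Two batches | $\log D\,\log\log\log D/(2n)$ |
| $r$ batches, $r$ fixed | $\log D\,\log^{(r+1)}D/(2n)$ |
| Fully sequential | $\log D/(4\sqrt{2\pi e}\,n)$ |

No margin condition is imposed, and no relation between $n$ and $d$ is needed. The consistency boundary of CausalSmith [2026] is thus a feature of i.i.d. sampling, while the parametric boundary survives every design. Each further batch improves the order of the risk, and no fixed number of batches reaches the sequential order.

The lower bounds use priors whose treatment effects are spread over about $\frac12\log D$ scales. A cell is informative mainly when it is sampled long enough to distinguish its effect from zero. Proposition 2 limits how often any stopping rule can achieve this per unit of cost, and it is the source of the factor $\sqrt{2\pi e}$. The matching sequential design abandons a cell, to leading order, when its absolute $z$-statistic falls to one.

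Section 2 reviews earlier work, Sections 3 and 4 give the model and results, and Section 5 discusses their scope. The appendices contain the proofs.

## 2 Related work

The starting point is CausalSmith [2026], which builds on the absolute-value analysis of Cai and Low [2011] and the $L_1$-distance analysis of Jiao et al. [2018]. We keep its target and its symmetric submodel. Polynomial approximation and moment matching play no part in our proofs.

When cells can be resampled, $\Psi$ is a nested expectation with a kink. Giles and Goda [2019] estimate such quantities to root-mean-square error $\varepsilon$ at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$, and at cost $O(\varepsilon^{-2})$ under margin-type assumptions. We use their antithetic multilevel differences, which go back to Bujok et al. [2015] among others. We also use the random truncation of Rhee and Glynn [2015] and inverse-probability weighting [Horvitz and Thompson, 1952]. Giles and Haji-Ali [2019] study adaptive inner sample sizes.

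The closest recent work appears to be Dewasurendra [2026a,b] and the preprint arXiv:2612.50848, whose main texts we have not been able to consult. Their titles announce optimal rates for nested expectations with a kink and an analysis of adaptivity. We therefore claim no priority for the orders at $r=1$ and $r=\infty$ in the nested-expectation problem. Our contribution is the exact constants, the hierarchy over all fixed $r$, and the dependence on the finite alphabet. We know of no earlier proof of these.

Lee and Valiant [2021] estimate the fraction $\rho$ of positive coins in a population. They show that nonadaptive sampling costs an extra factor $\log(1/\rho)$, and they reduce many-coin algorithms to single-coin rules. We use a Fisher-information version of that reduction. Our factor $\log\log D$ is the analogue of theirs at $\rho\asymp1/\log D$. Wang et al. [2022] compare online and offline estimation of other functionals. Iterated-logarithm trade-offs in the number of rounds are known for identifying the best coins [Agarwal et al., 2017].

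The critical role of the boundary $|S_m|=\sqrt m$ is classical [Blackwell and Freedman, 1964; Shepp, 1967]. Proposition 2 is proved by the special-function method used by Davis [1976], and inequality (9) resembles the ratio inequalities of Kikuchi [1991]. Turning a reverse martingale into a stopping rule is an idea from Bernoulli factories [Nacu and Peres, 2005; Łatuszyński et al., 2011]. Bounds of type (5) are known; see Tao [2023].

## 3 Setup and assumptions

Write $D=\min\{n,d\}$, $L=L_0=\log D$, and $L_j=\log L_{j-1}$, so that $L_r=\log^{(r+1)}D$. Let $\varphi$ be the standard normal density, so $\varphi(1)=(2\pi e)^{-1/2}$. The norm $\|\cdot\|$ is the $L^2$ norm.

Limits are taken as $D\to\infty$, with $r$ and the tuning parameters $\delta,\eta,\gamma$ fixed, and are uniform in everything else. Constants may depend on these fixed parameters, except that $O(\delta)$ hides an absolute constant.

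**Assumption 1** (Stratified access). *The probability vector $p$ on $[d]$ is known, and the means $\mu_{ax}\in[0,1]$ are unknown. A request for the pair $(x,a)$ returns a fresh Bernoulli$(\mu_{ax})$ outcome. Any pair may be requested any number of times.*

**Definition 1** (Designs). *An $r$-batch design submits $r$ successive lists of requests. Each list may depend on $p$, on auxiliary randomness, and on the outcomes of earlier lists. The total number of requests is always at most $n$. For $r=\infty$, the number of lists is unrestricted.*

**Definition 2** (Minimax risk). *Let*
$$\mathfrak R^{(r)}_{n,d}=\inf\ \sup_{p,\mu}\ E(\widehat V-\Psi)^2,$$
*where the infimum is over $r$-batch designs and estimators $\widehat V$, both of which may use $p$.*

The analysis takes place in a simpler experiment.

**Definition 3** (Coin problem). *A flip of coin $x$ takes values $\pm1$ and has unknown mean $\tau_x\in[-1,1]$. Let $\mathfrak C^{(r)}_{n,d}$ be the minimax squared risk, defined as above with at most $n$ flips, for*
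$$\Theta=\sum_xp_x|\tau_x|.$$

**Proposition 1** (Reduction to coins). *Under Assumption 1, for every $r\le\infty$ and $1\le n'<n$,*
$$\tfrac12\sqrt{\mathfrak C^{(r)}_{n,d}}\le\sqrt{\mathfrak R^{(r)}_{n,d}}\le\tfrac12\sqrt{\mathfrak C^{(r)}_{n-n',d}}+\frac1{\sqrt{n'}}.$$

For flips $\xi_1,\xi_2,\dots$ of one coin, put $S_m=\xi_1+\dots+\xi_m$ and $\bar S_m=S_m/m$. Given $S_m$, the law of the first $m$ flips does not depend on $\tau$. Conditional expectations given $S_m$ are therefore statistics.

## 4 Main results

Both designs estimate a telescoping sum. Fix $\delta\in(0,1/20)$, put $c_\delta=2(1+\delta)(1-4\delta)^{-2}$, and choose

$$(J,K^2)=\begin{cases}(\delta,\ c_\delta L_1),&r=1,\\ (\delta,\ 40\delta^{-2}L_1),&2\le r<\infty,\\ (\sqrt{L_1},\ 40\delta^{-2}L_1),&r=\infty.\end{cases}$$

**Definition 4** (Levels). *Set*
$$t_0^{-2}=\max\{L^{1/8},\,nL^{-1/2}/d\},\qquad t_k=t_0e^{-kJ},\qquad m_k=\lceil K^2/t_k^2\rceil,$$
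*and let $k_*$ be the least $k$ with $t_k^{-2}\ge nL^{-1/2}$. With $F_t(x)=\min\{|x|,\delta^{-1}(|x|-t)_+\}$, define*
$$\Phi_k=F_{t_k}(\bar S_{m_k}),\qquad Z_k=\Phi_k-E[\Phi_{k-1}\mid S_{m_k}],\qquad Q=\sum_xp_x\sum_{k=1}^{k_*}E_{\tau_x}Z_k.$$

These choices give

$$2Jk_*\sim L,\qquad \sum_{k\le k_*}m_k\le nL^{-1/2+o(1)}.\tag{1}$$

Lemma 3 shows that it suffices to estimate $Q$. For a given coin, $Z_k$ is negligible at most levels, so we try to avoid paying for all $m_k$ flips.

A *screen* is an indicator $I_k$ determined by the first $m_k$ flips and auxiliary randomness, such that $\pi_k=P(I_k=1\mid S_{m_k})\ge L^{-2}$. The screened correction $\widetilde Z_k=I_kZ_k/\pi_k$ has the same mean as $Z_k$, and

$$E\widetilde Z_k^2=E[Z_k^2/\pi_k],\qquad E(\widetilde Z_k-Z_k)^2=E[Z_k^2(\pi_k^{-1}-1)].\tag{2}$$

**Algorithm 1** ($r<\infty$ batches). Put $q_k=t_k^2/t_1^2$. Let $m_{k,i}=\lceil c_\delta L_{r+1-i}/t_k^2\rceil$ for $1\le i<r$, and let $m_{k,r}=m_k$. One run proceeds as follows.

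1. Draw a coin from $p$. Independently draw $\kappa\in\{1,\dots,k_*\}$ with $P(\kappa\ge k)=q_k$. Declare each level *exempt*, independently, with probability $L^{-2}$.
2. Level $k$ *passes test* $i<r$ if $(1-3\delta)t_k\le|\bar S_{m_{k,i}}|\le4t_{k-1}$.
3. In batch $i$, extend the run's single sequence of flips to length at least $m_{k,i}$ for every $k\le\kappa$ that is exempt or has passed all earlier tests.
4. Let $I_k$ indicate that $k$ is exempt or passes all $r-1$ tests. Return $\sum_{k\le\kappa}\widetilde Z_k/q_k$.

Output the mean $\widehat Q$ of $\lfloor(1-2\delta)nt_1^2/(c_\delta LL_r)\rfloor$ independent runs, executed in parallel.

The sequential design uses a different screen.

**Definition 5** (Reverse-martingale rule). *For an integer $h$, let $\zeta=\operatorname{sign}(S_h)\mathbf 1\{|S_h|\le\sqrt h\}$, and let $\zeta'$ be the same function of flips $h+1,\dots,2h$. For $m\ge2h$, put $V_m=E[\zeta\zeta'\mid S_m]$. The rule $T_h$ takes $2h$ flips and continues with probability $V_{2h}^+$. At each later time $m$, it continues with probability $V_m^+/E[V_{m-1}^+\mid S_m]$, where $0/0=0$.*

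Lemma 2 shows that $V_m$ is close to $\beta_h(\bar S_m^2-1/m)$ for a known number $\beta_h\asymp h$, when $m\gg h$ and $h\bar S_m^2\ll1$.

**Algorithm 2** (Sequential). Put
$$h_k=\lceil1/(Kt_{k-1}^2)\rceil,\qquad z_k=\sqrt{(k_*-k+1)/k_*},\qquad N=\frac{\delta n}{4\varphi(1)L}.$$

1. A *level-$k$ run* draws a coin from $p$ and is exempt with probability $L^{-2}$. It takes $m_k$ flips if exempt, and $T_{h_k}\wedge m_k$ flips otherwise. It returns $\widetilde Z_k$, where $I_k$ indicates exemption or $T_{h_k}>m_k$.
2. A *round* averages $\lceil N/(\beta_{h_k}z_k)\rceil$ independent level-$k$ runs for each $1\le k\le k_*$, and adds these averages.
3. Execute one pilot round and record only its number of flips $\hat c$.
4. Output the mean $\widehat Q$ of $M=\max\{1,\lfloor(1-4\delta)n/(\hat c+2\delta^2n)\rfloor\}$ new rounds.

**Theorem 1** (Risk of the screened estimators). *As $D\to\infty$, for each fixed finite $r$,*
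$$\mathfrak C^{(r)}_{n,d}\le(2+o(1))\frac{LL_r}{n},\qquad \mathfrak C^{(\infty)}_{n,d}\le(\varphi(1)+o(1))\frac Ln.$$

The converse begins with an inequality that does not involve the statistical model.

**Proposition 2** (Square-root occupation inequality). *Let $B$ be a standard Brownian motion and $T$ a stopping time with $ET<\infty$. Let $\rho\ge0$ be even, continuous, and nondecreasing on $[0,\infty)$. Then*
$$E\int_0^T\rho\Big(\frac{B_s}{\sqrt s}\Big)ds\le\frac{ET}{\varphi(1)}\int_1^\infty\rho(y)(y^2-1)\varphi(y)\,dy.$$
*In particular, for $z\ge1$, the expected time before $T$ during which $|B_s|>z\sqrt s$ is at most $ze^{(1-z^2)/2}ET$.*

**Theorem 2** (Lower bound for every design). *As $D\to\infty$, for each fixed finite $r$,*
$$\mathfrak C^{(r)}_{n,d}\ge(2-o(1))\frac{LL_r}{n},\qquad \mathfrak C^{(\infty)}_{n,d}\ge(\varphi(1)-o(1))\frac Ln.$$
*Both bounds hold even if $p$ is uniform and $|\tau_x|\le1/L$ for all $x$.*

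**Theorem 3** (Exact minimax risk). *Under Assumption 1, as $D=\min\{n,d\}\to\infty$, for each fixed finite $r\ge1$,*
$$\mathfrak R^{(r)}_{n,d}\sim\frac{\log D\,\log^{(r+1)}D}{2n},\qquad \mathfrak R^{(\infty)}_{n,d}\sim\frac{\log D}{4\sqrt{2\pi e}\;n}.$$

**Theorem 4** (Consistency and parametric boundaries under design). *Under Assumption 1, fix $r\le\infty$ and any sequence $d_n\ge2$.*

- *The risk $\mathfrak R^{(r)}_{n,d_n}$ tends to zero.*
- *It is $O(1/n)$ if and only if $d_n$ is bounded.*
- *If $r<\infty$ and $d_n\to\infty$, then $\mathfrak R^{(r+1)}_{n,d_n}/\mathfrak R^{(r)}_{n,d_n}\to0$.*

## 5 Discussion and limitations

The same constants apply to nested simulation on arbitrary covariate spaces.

**Proposition 3** (Nested expectations). *Let $X$ have a known law that can be simulated at no cost. Let $\xi\in[-1,1]$ have an unknown conditional law, which can be sampled at a chosen value of $X$ at unit cost. Over all such pairs, the minimax squared risk for $E|E[\xi\mid X]|$ with budget $n\to\infty$ is asymptotic to*
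$$\frac{\log n}{\sqrt{2\pi e}\;n}\quad\text{for sequential designs},\qquad \frac{2\log n\,\log^{(r+1)}n}{n}\quad\text{for }r\text{ batches, }r\text{ fixed}.$$

The proofs also suggest why each batch adds a logarithm. Each scale of effects carries mass about $1/L$. Picking out effects of size $t$ from the near-ties therefore takes about $2t^{-2}\log L$ flips. An earlier batch need only cut the candidates by a factor $\log L$, which takes about $2t^{-2}\log\log L$ flips, and so on.

### 5.1 Limitations and future work

The results cover two arms, binary outcomes, known cell masses and squared loss. The designs place nearly $n/\sqrt L$ units in some cells, so they do not apply when cells have small populations. The $o(1)$ terms decay very slowly, and the algorithms are not tuned for practical sample sizes. We do not treat a number of batches that grows with $D$.

# Appendices

## A Ingredients for the upper bounds

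The function $F_t$ is $\delta^{-1}$-Lipschitz and nonincreasing in $t$. It vanishes for $|x|\le t$, equals $|x|$ for $|x|\ge t/(1-\delta)$, and satisfies $0\le|x|-F_t(x)\le t$. Hence $\Delta_k=F_{t_k}(\tau)-F_{t_{k-1}}(\tau)$ obeys

$$0\le\Delta_k\le t_{k-1},\qquad\sum_k\Delta_k\le|\tau|,\qquad\Delta_k=0\ \text{ unless }\ t_k<|\tau|<\frac{t_{k-1}}{1-\delta}.\tag{3}$$

Call level $k$ *active* if $(1-\delta)t_k<|\tau|<3t_{k-1}$. Let $\mathcal G_k=\{|\bar S_{m_k}-\tau|\le\delta t_k\}$ if $k$ is active, and $\mathcal G_k=\varnothing$ otherwise.

**Lemma 1** (Level corrections). *For a coin with mean $\tau$:*

*(a) $\|Z_k-\Delta_k\|\le2t_{k-1}/(\delta K)$, and hence $EZ_k^2\le Ct_{k-1}^2$.*

*(b) If $0<b\le1$, and either $|\tau|\le(1-b)t_k$ or $|\tau|\ge3t_{k-1}$, then $EZ_k^2\le Ct_{k-1}^2e^{-b^2K^2/2}$.*

*(c) If $2\le r\le\infty$, then $E[Z_k^2;\mathcal G_k^c]\le Ct_{k-1}^2L^{-10}$. For active $k$, also $\|Z_k-\Delta_k\|=o(|\tau|)$.*

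*Proof.* (a) Put $e_j=\Phi_j-F_{t_j}(\tau)$. The Lipschitz property gives $\|e_j\|\le t_j/(\delta K)$, and $Z_k-\Delta_k=e_k-E[e_{k-1}\mid S_{m_k}]$.

(b) Let $s=0$ in the first case and $s=\operatorname{sign}\tau$ in the second. For $j\in\{k-1,k\}$, the $2\delta^{-1}$-Lipschitz function $F_{t_j}(x)-sx$ vanishes when $|x-\tau|\le bt_j$. Integrating Hoeffding's bound $P(|\bar S_m-\tau|>x)\le2e^{-mx^2/2}$ gives

$$E(\Phi_j-s\bar S_{m_j})^2\le Ct_j^2e^{-b^2K^2/2}.\tag{4}$$

The linear parts cancel in $Z_k$, because $E[\bar S_{m_{k-1}}\mid S_{m_k}]=\bar S_{m_k}$.

(c) Here $e^{-\delta^2K^2/2}=L^{-20}$. For inactive $k$, apply (b) with $b=\delta$. For active $k$, we have $P(\mathcal G_k^c)\le2L^{-20}$, and $EZ_k^4\le Ct_{k-1}^4$ because $|\Phi_j|\le|\bar S_{m_j}|$. Cauchy–Schwarz gives the first claim.

For the second claim, $\|e_k\|=o(|\tau|)$. The same holds for $e_{k-1}$ if $|\tau|>(1-\delta)t_{k-1}$. Otherwise the proof of (4) applies at $j=k-1$ with $s=0$ and $b=\delta$. It gives $\|e_{k-1}\|\le Ct_{k-1}L^{-10}=o(t_k)$, since $e^J=L^{o(1)}$. ∎

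**Lemma 2** (The sequential screen). *The rule $T_h$ is well defined. Put $U_m=(S_m^2-m)/(m(m-1))$. For large $h$ there is $\beta_h\asymp h$ such that, for all $\tau$ and all $m\ge2h$,*
$$P(T_h>m\mid S_m)=V_m^+,\qquad|V_m-\beta_hU_m|\le Ch^2(\bar S_m^4+m^{-2}),\qquad EV_m^+\le e^{-(|\tau|\sqrt h-1)_+^2/2}.$$

*Proof.* 1. For $m>2h$, the flip $\xi_m$ is independent of the earlier ones, so $E[V_{m-1}\mid S_m]=V_m$. Jensen's inequality gives $E[V_{m-1}^+\mid S_m]\ge V_m^+$. Thus the continuation probabilities lie in $[0,1]$. By induction, $P(T_h>m-1\mid S_m)=E[V_{m-1}^+\mid S_m]$, and the first claim follows.

2. The third claim follows from $EV_m^+\le E|\zeta|\le P(|S_h|\le\sqrt h)$ and Hoeffding's inequality.

3. Expand $\zeta\zeta'$ in multilinear monomials of the flips, and let $c_j$ be the sum of its coefficients of degree $j$. Since $\zeta$ is odd, only even degrees $j\ge2$ occur. Parseval's identity and Cauchy–Schwarz give $|c_j|\le\binom{2h}j^{1/2}\le(2eh/j)^{j/2}$. Define $\beta_h=c_2=(E_0[\zeta S_h])^2$, where $E_0$ refers to a fair coin. The central limit theorem gives $\beta_h\asymp h$.

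4. We have $V_m=\sum_jc_j\mathsf e_j$, where $\binom mj\mathsf e_j$ is the coefficient of $w^j$ in $\prod_{i\le m}(1+w\xi_i)$. In particular $\mathsf e_2=U_m$. For complex $w$,
$$\prod_i|1+w\xi_i|^2=\prod_i(1+|w|^2+2\xi_i\operatorname{Re}w)\le e^{m|w|^2+2|S_m||w|}.$$
Apply Cauchy's estimate on $|w|=(j/m)/(|\bar S_m|+\sqrt{j/m})$ and use $\binom mj\ge(m/j)^j$. This yields

$$|\mathsf e_j|\le\{e^{3/2}(|\bar S_m|+\sqrt{j/m})\}^j.\tag{5}$$

Hence $|c_j\mathsf e_j|\le\omega^j$ with $\omega=C\sqrt h(|\bar S_m|+m^{-1/2})$. If $\omega\le1/2$, the terms with $j\ge4$ sum to at most $2\omega^4$. Otherwise $|V_m-\beta_hU_m|\le1+\omega^2\le20\omega^4$. ∎

The next lemma supplies the base term and enforces the budget.

**Lemma 3** (Assembly). *Suppose an $r$-batch procedure estimates $Q$ with mean squared error at most $\mathcal V$, and uses more than $(1-\delta)n$ flips with probability at most $L^{-4}$, for all $p$ and $\tau$. Then*
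$$\sqrt{\mathfrak C^{(r)}_{n,d}}\le\sqrt{\mathcal V}+o(\sqrt{L/n}).$$

*Proof.* 1. *Bias.* Let $Q_0=\sum_xp_xE_{\tau_x}\Phi_0$. Then $Q_0+Q=\sum_xp_xE_{\tau_x}\Phi_{k_*}$, so $(Q_0+Q-\Theta)^2\le Ct_{k_*}^2\le C\sqrt L/n$.

2. *Base term.* If $t_0^{-2}=L^{1/8}$, average $\lceil nL^{-1/2}\rceil$ copies of $\Phi_0\in[0,1]$, on coins drawn independently from $p$. Otherwise, average $\lceil dp_x\rceil$ copies on each coin $x$ and weight the averages by $p_x$. The variance in this second case is at most $\delta^{-2}/(dm_0)$. Either way, we estimate $Q_0$ without bias, with variance $O(\sqrt L/n)$, from $o(n)$ flips.

3. *Reserve estimator.* For each $k$, average $\lceil nL^{-2}/m_k\rceil$ unscreened copies of $Z_k$ on coins drawn from $p$, and sum over $k$. By (1) this takes $o(n)$ flips. It is unbiased for $Q$. By Lemma 1(a), its variance is at most $C\sum_kt_{k-1}^2m_kL^2/n\le L^4/n$.

4. Take the flips for steps 2 and 3 in the first batch. Run the given procedure independently, and abort it before any batch that would take its total above $(1-\delta)n$. If it is aborted, use the reserve estimator. The resulting estimate of $Q$ has mean squared error at most $\mathcal V+1/n$. Add the estimate of $Q_0$ and apply the triangle inequality. ∎

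**Lemma 4** (One batched run). *A run of Algorithm 1 is unbiased for $Q$. Its second moment is at most $(1+O(\delta)+o(1))t_1^2$, and its expected number of flips is at most $(1+o(1))c_\delta LL_r/t_1^2$.*

*Proof.* Condition on the coin, with mean $\tau$. For large $D$ we have $m_{k,1}\le\dots\le m_{k,r}$, so each $I_k$ is a screen. Define all the $\widetilde Z_k$ from one infinite sequence of flips and the exemptions. They are independent of $\kappa$, which gives unbiasedness.

1. *Errors.* Put $\epsilon_k=\|\widetilde Z_k-\Delta_k\|/t_k$. We show that $\sum_k\epsilon_k^2=o(1)$.

If $r=1$, then $\widetilde Z_k=Z_k$. Lemma 1(b) with $b=1-\delta$ gives $\epsilon_k^2\le CL^{-1-\delta}$ at all but $O(1)$ levels. Lemma 1(a) gives $\epsilon_k=o(1)$ at the rest.

If $r\ge2$, then (2) and Lemma 1(c) give $\epsilon_k^2\le CL^{-8}$ at inactive levels. There are $O(1)$ active levels. On $\mathcal G_k$, failing test $i$ requires $|\bar S_{m_{k,i}}-\bar S_{m_k}|>\delta t_k$. Given $S_{m_k}$, this difference has mean zero and variance at most $1/m_{k,i}=o(t_k^2)$. Thus $\pi_k=1-o(1)$ on $\mathcal G_k$. Now (2) and Lemma 1 give $\epsilon_k=o(1)$.

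2. *Second moment.* For any variables $(a_k)$ independent of $\kappa$,
$$E\Big(\sum_{k\le\kappa}a_k/q_k\Big)^2=\sum_{j,k}E[a_ja_k]/q_{j\wedge k}.$$
For $a_k=\Delta_k$, (3) bounds this by $t_1^2e^{2\delta}(1-\delta)^{-2}$. For $a_k=\widetilde Z_k-\Delta_k$, it is at most $t_1^2\sum_{j,k}\epsilon_j\epsilon_ke^{-\delta|j-k|}=o(t_1^2)$. The triangle inequality combines the two.

3. *Cost.* The first batch takes $\lceil c_\delta L_r/t_\kappa^2\rceil$ flips, and $Et_\kappa^{-2}\le(2Jk_*+1)/t_1^2\sim L/t_1^2$.

At all but $O(1)$ levels, $|\tau|\le\delta t_k$ or $|\tau|\ge5t_{k-1}$. Such a level passes test $i$ with probability at most
$$2\exp\{-(1-4\delta)^2c_\delta L_{r+1-i}/2\}=2L_{r-i}^{-1-\delta}.$$
Also $q_km_{k,i+1}\le CL_{r-i}/t_1^2$. For $1\le i<r$, the expected cost of batch $i+1$ is therefore at most
$$Ct_1^{-2}L_{r-i}\big(1+k_*L_{r-i}^{-1-\delta}+k_*L^{-2}\big)=o(L/t_1^2).\qquad∎$$

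**Lemma 5** (One sequential round). *A round of Algorithm 2 is unbiased for $Q$. There is $\bar z\in[0,1]$, depending on $p$ and $(\tau_x)$, such that its variance is at most $(\bar z+O(\delta)+o(1))/N$ and its expected number of flips is at most $\delta n(1-\bar z)+o(n)$.*

*Proof.* Unbiasedness holds because the $I_k$ are screens. For a coin with mean $\tau$, let $j$ be the number of $k\in\{1,\dots,k_*\}$ with $t_k\ge|\tau|$. Put $z(\tau)=\sqrt{1-j/k_*}$ and $\bar z=\sum_xp_xz(\tau_x)$. Write $h=h_k$. Then
$$h\to\infty,\qquad ht_{k-1}^2\to0,\qquad m_k/h\sim K^3e^{2J}=L^{o(1)},\qquad\log(m_k/h)\sim2J.$$

1. *Variance.* On $\mathcal G_k$ we have $(1-2\delta)|\tau|\le|\bar S_{m_k}|\le4t_{k-1}$ and $1/m_k=o(\tau^2)$. Lemma 2 then gives $\pi_k\ge V_{m_k}\ge(1-5\delta)\beta_h\tau^2$. By (2) and Lemma 1(c),
$$\beta_{h_k}E\widetilde Z_k^2\le\frac{(\Delta_k/|\tau|+o(1))^2}{1-5\delta}\,\mathbf 1\{k\text{ active}\}+CL^{-8}.$$
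Active levels lie in $\{j,j+1,j+2\}$, where $z_k\le z(\tau)+k_*^{-1/2}$. Since $\sum_k\Delta_k\le|\tau|$,
$$\sum_kz_k\beta_{h_k}E\widetilde Z_k^2\le z(\tau)+O(\delta)+o(1).$$
Average over the coin and divide by $N$.

2. *Cost of a run.* By Lemma 2, a level-$k$ run has expected cost at most
$$L^{-2}m_k+2h+\sum_{m=2h}^{m_k-1}EV_m^+.$$

Suppose $k\le j-1$. Then $|\tau|\le e^{-J}t_k$, so $m_k\tau^2\to0$. Uniformly over $2h\le m\le m_k$, the variable $S_m/\sqrt m$ is asymptotically standard normal with bounded fourth moment. Hence $mEU_m^+\to\int(y^2-1)_+\varphi(y)\,dy=2\varphi(1)$. The remainders in Lemma 2 contribute $\sum_mCh^2/m^2=O(h)$. The cost is therefore at most $(4\varphi(1)+o(1))J\beta_h$.

Suppose $k\ge j+3$. Then $|\tau|\sqrt h\ge e^J/\sqrt K$, so $EV_m^+\le\exp(-e^J)$ and the cost is $O(\beta_h)$.

At the remaining three levels, the cost is at most $m_k=L^{o(1)}\beta_h$.

3. *Cost of a round.* Comparison with an integral gives $\sum_{k\le j}z_k^{-1}\le2k_*(1-z(\tau))$ and $\sum_{k\le k_*}z_k^{-1}\le2k_*$. Also $z_k^{-1}\le\sqrt{k_*}$. By (1), rounding up the numbers of runs adds $o(n)$ flips. Averaging over the coin, the expected total is at most
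$$N\big\{(4\varphi(1)+o(1))\,2Jk_*(1-\bar z)+O(k_*)+L^{1/2+o(1)}\big\}+o(n)=\delta n(1-\bar z)+o(n).\qquad∎$$

## B Stopping rules and lower-bound details

In this appendix, $E_0$ refers to a fair coin and $\mathcal F_m$ is generated by its first $m$ flips. Stopping times are bounded and nonrandomized, so either $T\equiv0$ or $T\ge1$. All claims are trivial when $T\equiv0$.

Fix $\eta\in(0,1/2)$ and $\gamma\in(0,1/4)$, and put
$$t_-=\frac L{\sqrt n},\qquad t_+=\frac1L\sqrt{\frac Dn},\qquad\ell=\log\frac{t_+}{t_-}\sim\frac L2,\qquad K_j^2=2(1-2\gamma)L_j.$$

**Definition 6** (Priors). *The law $G$ has an atom of mass $\eta$ at zero and a density $g$ on $[t_-,t_+]$. Let $W$ be its distribution function. For $r<\infty$, take $g(t)=(1-\eta)/(\ell t)$. For $r=\infty$, take, on $[t_-,t_+]$,*
$$W(t)^2=\eta^2+(1-\eta^2)\frac{\log(t/t_-)}{\ell},\qquad g(t)=\frac{1-\eta^2}{2\ell tW(t)}.$$

In both cases $g(t)\ge1/(3\ell t)$. Let $\mathsf P_t$ be the law of the flips of a coin whose mean is $\pm\tanh t$ with a fair random sign. Its density on $\mathcal F_m$ relative to the fair coin is

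$$\Lambda_t(m)=\cosh(tS_m)/(\cosh t)^m.\tag{6}$$

Since $t^2/2-t^4/12\le\log\cosh t\le t^2/2$,

$$e^{-mt^2/2}\le\Lambda_t(m)\le\cosh(tS_m)\,e^{-mt^2/2+mt^4/12}.\tag{7}$$

Write $E_G$ for expectation under $\int\mathsf P_t\,G(dt)$, so that $E_0T\le E_GT/\eta$. Define
$$f(m)=\int\Lambda_t(m)\,G(dt),\qquad u(m)=\int_{t_-}^{t_+}(\Lambda_t(m)-1)\frac{dt}{t^2},\qquad\mathcal I(T)=E_0\frac{u(T)^2}{f(T)}.$$
Thus $\mathcal I(T)$ is the Fisher information in one stopped coin when mass moves from the atom at zero to the density $t^{-2}$.

**Lemma 6** (Random-walk inequalities). *For every stopping time $T$ and every $v\ge0$,*

$$E_0\sum_{m=0}^{T-1}\cosh\frac{vS_m}{\sqrt{m+1}}\le\frac{(1+v^2)e^{v^2/2}}{2\varphi(1)}\,E_0T,\tag{8}$$

$$E_0\Big[T\cosh\frac{vS_T}{\sqrt T}\Big]\le4(1+v^2)^2e^{v^2/2}\,E_0T.\tag{9}$$

*Proof.* 1. Write $S_m=B_{\sigma_m}$, where $\sigma_{m+1}$ is the first time after $\sigma_m$ at which $B$ has moved by one. The gaps $\sigma_{m+1}-\sigma_m$ are i.i.d., with mean $1$ and second moment $5/3$, and are independent of the walk. In particular $E\sigma_T=E_0T$.

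Reflecting the path after $\sigma_m$ and using convexity of $\cosh$ gives
$$E\Big[\int_{\sigma_m}^{\sigma_{m+1}}\cosh\frac{vB_s}{\sqrt s}\,ds\,\Big|\,\mathcal F_m\Big]\ge E\Big[\int_{\sigma_m}^{\sigma_{m+1}}\cosh\frac{vS_m}{\sqrt s}\,ds\,\Big|\,\mathcal F_m\Big].$$
The right side integrates a convex nonincreasing function of $s$ against the probability density $P(\sigma_m\le s<\sigma_{m+1})$, whose mean is $m+5/6$. By Jensen's inequality it is at least $\cosh(vS_m/\sqrt{m+1})$.

Multiply by $\mathbf 1\{T>m\}$, sum over $m$, and apply Proposition 2 to $\sigma_T$. Then (8) follows from
$$\int_1^\infty\cosh(vy)(y^2-1)\varphi(y)\,dy\le\int_0^\infty y^2\cosh(vy)\varphi(y)\,dy=\tfrac12(1+v^2)e^{v^2/2}.$$

2. Put $R_m=m\cosh(vS_m/\sqrt m)$ and $R_0=0$. If $m+1\ge v^2$, then
$$E_0[R_{m+1}-R_m\mid\mathcal F_m]\le\Big\{(m+1)\cosh\frac v{\sqrt{m+1}}-m\Big\}\cosh\frac{vS_m}{\sqrt{m+1}}\le(1+v^2)\cosh\frac{vS_m}{\sqrt{m+1}}.$$
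There are at most $v^2$ other indices $m$. Each contributes at most $E_0R_{m+1}\le v^2e^{v^2/2}$ to $E_0R_T$. Summing over $m<T$, and using (8) and $E_0T\ge1$, gives (9). ∎

For a stopping time $T\ge1$, put $y=S_T/\sqrt T$ and $\Gamma_v=e^{-v^2/2}\cosh(vy)$. Two consequences will be used repeatedly:

$$\Lambda_t(T)\le2\Gamma_v\quad\text{if }t\le t_+\text{ and }v=t\sqrt T\le K_1,\tag{10}$$

$$E_0[T\,\Gamma_v^{1+\gamma}]\le Cv^4e^{\gamma(1+\gamma)v^2/2}\,E_0T\quad\text{for }v\ge1.\tag{11}$$

The first follows from (7) and $t_+\le1/L$. The second follows from (9) and $\cosh^{1+\gamma}x\le\cosh((1+\gamma)x)$.

**Lemma 7** (Information comes from long runs). *For either prior, uniformly over stopping times,*
$$\mathcal I(T)\le\int_{t_-}^{t_+}\frac{\mathsf P_t(t^2T>K_1^2)}{t^4g(t)}\,dt+o(L/L_1)\,E_0T.$$

*Proof.* Split $[t_-,t_+]$ into $A_1,A_2,A_3$ according as $v=t\sqrt T$ lies in $[0,1]$, $(1,K_1]$ or $(K_1,\infty)$. For $i=2,3$, put
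$$u_i=\int_{A_i}\Lambda_t(T)\,t^{-2}dt,\qquad f_i=\int_{A_i}\Lambda_t(T)g(t)\,dt,$$
and let $u_1=u(T)-u_2-u_3$. Since $f(T)\ge\eta+f_2+f_3$, Cauchy–Schwarz gives
$$\frac{u(T)^2}{f(T)}\le\frac{u_1^2}{\eta/2}+\frac{u_2^2}{\eta/2+f_2}+\frac{u_3^2}{f_3},$$
where $0/0=0$. We bound the three terms in turn.

1. On $A_1$, (6) and (7) give $|\Lambda_t(T)-1|\le v^2\cosh y$. Also $\int_{A_2\cup A_3}t^{-2}dt\le\sqrt T$. Thus $|u_1|\le2\sqrt T\cosh y$, and (9) gives $E_0u_1^2\le CE_0T$.

2. Put $\Xi=\int_{A_2}\Lambda_t(T)\,dt/t$. Then $u_2\le\sqrt T\,\Xi$, and $\eta/2+f_2\ge\eta/2+\Xi/(3\ell)\ge c(\Xi/\ell)^{1-\gamma}$. The second term is therefore at most $C\ell^{1-\gamma}T\,\Xi^{1+\gamma}$. By (10), (11) and Minkowski's inequality, its mean is at most
$$C\ell^{1-\gamma}K_1^5\,L^{\gamma(1+\gamma)(1-2\gamma)}E_0T\le CK_1^5L^{1-\gamma^2}E_0T=o(L/L_1)\,E_0T.$$

3. Cauchy–Schwarz gives $u_3^2/f_3\le\int_{A_3}\Lambda_t(T)\,dt/(t^4g(t))$. Its mean under $E_0$ is the stated integral. ∎

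Call $T$ an *$r$-stage rule* if $T=T_r$ for stopping times $T_1\le\dots\le T_r$ such that $T_1$ is constant and each $T_{i+1}$ is $\mathcal F_{T_i}$-measurable.

**Lemma 8** (Information per flip). *Define*
$$\iota_\infty=\frac{\ell}{2\varphi(1)(1-\eta^2)},\qquad\iota_r=\frac{\ell}{2(1-\eta)K_r^2}\quad(r<\infty).$$
*With the prior of Definition 6 for the given $r$, we have $\mathcal I(T)\le(1+o(1))\,\iota_r\,E_GT$. This holds uniformly over all stopping times if $r=\infty$, and over $r$-stage rules if $r<\infty$.*

*Proof.* The remainder in Lemma 7 is $o(\iota_r)E_GT$. It remains to bound the integral.

1. *Sequential case.* The integral equals
$$\frac{2\ell}{1-\eta^2}\int_{t_-}^{t_+}W(t)\,\mathsf P_t(t^2T>K_1^2)\,\frac{dt}{t^3}.$$
Substitute $s=K_1^2/t^2$, so that $|dt|/t^3=ds/(2K_1^2)$ and $s\ge L^2$. Put $v^2=K_1^2(1+L^{-2})$.

For $s\in[m,m+1)$ we have $t\le v/\sqrt{m+1}$, $mt^2=v^2-o(1)$ and $mt^4=o(1)$. By (7),
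$$\mathsf P_t(T>s)=E_0[\Lambda_t(m);T>m]\le(1+o(1))e^{-v^2/2}E_0\Big[\cosh\frac{vS_m}{\sqrt{m+1}};\,T>m\Big].$$
Also $W(t)\le w_m:=W(v/\sqrt{m+1})$. The weights $w_m$ are nonincreasing. Applying (8) to every $T\wedge j$ and summing by parts shows that (8) remains true with these weights on both sides. Since $(1+v^2)/K_1^2\to1$, the integral is at most
$$(1+o(1))\,\iota_\infty\,E_0\sum_{m<T}w_m.$$

On the other hand, $E_GT=E_0\sum_{m<T}f(m)$. By (7),
$$f(m)\ge e^{-1/(2v^2)}\,W\Big(\frac1{v\sqrt{m+1}}\Big)\ge(1-o(1))w_m.$$
The last step holds because $W\ge\eta$ and $W^2$ is $\ell^{-1}$-Lipschitz in $\log t$. This proves the claim for $r=\infty$.

2. *Batched case.* The integral equals $\frac\ell{1-\eta}\int\mathsf P_t(\mathcal A_1)\,t^{-3}dt$, where
$$\mathcal A_j=\{t^2T_{r+1-j}>K_j^2\},\qquad\mathcal A_1\subset\mathcal A_r\cup\bigcup_{j<r}(\mathcal A_j\setminus\mathcal A_{j+1}).$$
Since $T_1$ is constant,
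$$\int\mathsf P_t(\mathcal A_r)\,t^{-3}dt\le\frac{T_1}{2K_r^2}\le\frac{E_GT}{2K_r^2}.$$
It suffices to show that each remaining event contributes $o(1/L_r)E_0T$.

Fix $j<r$ and put $\sigma=T_{r-j}$. The event $\mathcal A_j\setminus\mathcal A_{j+1}$ belongs to $\mathcal F_\sigma$, so its probability is $E_0[\Lambda_t(\sigma);\mathcal A_j\setminus\mathcal A_{j+1}]$. On this event, $t>K_j/\sqrt T$ and $v:=t\sqrt\sigma\le K_{j+1}$.

Put $H=L_j^{1-4\gamma^2}$, and form $y$ and $\Gamma_v$ from $\sigma$. For $v\le1$, apply $x\le H+x^2/H$ to $x=\cosh(vy)-1\le v^2\cosh y$. For $v>1$, use (10) and $x\le H+H^{-\gamma}x^{1+\gamma}$. This gives
$$\Lambda_t(\sigma)\le2H+H^{-1}v^4\cosh(2y)\,\mathbf 1\{v\le1\}+2H^{-\gamma}\Gamma_v^{1+\gamma}\,\mathbf 1\{1<v\le K_{j+1}\}.$$
If $\sigma\equiv0$, only the first term is needed.

Integrate against $t^{-3}dt$. Take the first term over $t>K_j/\sqrt T$, and write $t^{-3}dt=\sigma v^{-3}dv$ in the other two. By (9) and (11), the contribution is at most
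$$C\Big\{\frac H{K_j^2}+\frac1H+H^{-\gamma}K_{j+1}^4L_j^{\gamma(1+\gamma)(1-2\gamma)}\Big\}E_0T.$$
The third term in braces equals $K_{j+1}^4L_j^{-\gamma^2(1-2\gamma)}$. All three are therefore $O(L_j^{-c})$ for some $c>0$. Since $j<r$, this is $o(1/L_r)$. ∎

## C Verification note

The proofs have not been machine-checked. They use standard probability: Hoeffding's and Bernstein's inequalities, the central limit theorem, Itô's formula, and the embedding of simple random walk in Brownian motion.

The one statistical input is the van Trees inequality [Gill and Levit, 1995], in the following form. Suppose a regular model on $[-\lambda_0,\lambda_0]$ has Fisher information at most $I$, and $\theta$ is affine with slope $\theta'$. Under the prior density $\lambda_0^{-1}\cos^2(\pi\lambda/(2\lambda_0))$, every estimator of $\theta(\lambda)$ has Bayes squared risk at least $\theta'^2/(I+\pi^2/\lambda_0^2)$.

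No proof relies on a theorem of CausalSmith [2026] or of the preprints discussed in Section 2.

## D Proofs of the main results

*Proof of Proposition 1.* For the lower bound, restrict to $\mu_{1x}=(1+\tau_x)/2$ and $\mu_{0x}=(1-\tau_x)/2$, where $\Psi=(1+\Theta)/2$. For either arm $a$, the variable $(2a-1)(2Y-1)$ is a flip of coin $x$. Any design can therefore be simulated in the coin problem with the same batches.

For the upper bound, request a fair random arm $A$ in cell $x$. Then $(2A-1)(2Y-1)$ is a flip with mean $\tau_x=\mu_{1x}-\mu_{0x}$. Also $\Psi=\bar\mu+\Theta/2$, where $\bar\mu=\sum_xp_x(\mu_{0x}+\mu_{1x})/2$. In the first batch, make $n'$ further requests with cells drawn from $p$ and fair arms. Their mean outcome is unbiased for $\bar\mu$, with variance at most $1/n'$. ∎

*Proof of Theorem 1.* Every run in either algorithm takes at most $m_{k_*}\le nL^{-1/2+o(1)}$ flips. Consider any fixed collection of independent runs with expected total cost at most $n$. Bernstein's inequality gives

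$$P\big(|\text{total cost}-\text{its mean}|>\delta^2n\big)\le\exp(-L^{1/3}).\tag{12}$$

1. For Algorithm 1, the number of runs tends to infinity, because $nt_1^2\ge cDL^{-1/8}$. By Lemma 4, the expected cost is at most $(1-2\delta+o(1))n$ and
$$E(\widehat Q-Q)^2\le(2+O(\delta)+o(1))\frac{LL_r}n.$$
By (12), Lemma 3 applies.

2. For Algorithm 2, let $c$ be the expected cost of a round. We always have $1\le M\le\delta^{-2}$. If $|\hat c-c|\le\delta^2n$, then
$$\frac{(1-6\delta)n}{c+3\delta^2n}\le M\le\frac{(1-4\delta)n}{c+\delta^2n}.$$
Apply (12) to each round. The total cost, including the pilot, exceeds $(1-\delta)n$ with probability at most $C\exp(-L^{1/3})$.

The rounds that are averaged are independent of $M$. Lemma 5 and $\bar z(1-\bar z)\le1/4$ give
$$E(\widehat Q-Q)^2\le\frac{4\varphi(1)L}n\{\bar z(1-\bar z)+O(\delta)+o(1)\}\le\{\varphi(1)+O(\delta)+o(1)\}\frac Ln.$$
Lemma 3 applies again.

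In both cases, let $D\to\infty$ and then $\delta\to0$. ∎

*Proof of Proposition 2.* By monotone convergence we may assume that $\rho$ is bounded. Since $\int_y^\infty(x^2-1)\varphi(x)\,dx=y\varphi(y)$, the number
$$\bar\rho=\frac1{\varphi(1)}\int_1^\infty\rho(x)(x^2-1)\varphi(x)\,dx$$
is an average of $\rho$ over $[1,\infty)$. In particular $\bar\rho\ge\rho(1)$. For $y\ge1$, put
$$\chi(y)=\int_1^y(\bar\rho-\rho(x))(x^2-1)\varphi(x)\,dx.$$
Then $\chi(1)=\chi(\infty)=0$, and monotonicity of $\rho$ gives $\chi\ge0$. Moreover $\chi(y)=O((y-1)^2)$ near $1$, and $\chi(y)\le Cy\varphi(y)$.

Define $\psi=0$ on $[-1,1]$, and
$$\psi(y)=(y^2-1)\int_1^{|y|}\frac{2\chi(x)}{(x^2-1)^2\varphi(x)}\,dx\qquad(|y|>1).$$
The integrand is bounded and integrable, so $\psi$ is $C^1$ and $0\le\psi(y)\le Cy^2$.

Let $\mathcal L\psi=\frac12\psi''-\frac y2\psi'+\psi$. Direct differentiation gives
$$\mathcal L\{(y^2-1)q\}=\frac{\{(y^2-1)^2\varphi q'\}'}{2(y^2-1)\varphi}.$$
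Hence $\mathcal L\psi=\bar\rho-\rho$ for $|y|>1$, while $\mathcal L\psi=0\le\bar\rho-\rho$ for $|y|<1$. These identities also show that $\psi''$ is locally bounded, so Itô's formula applies. For $\varepsilon>0$, the process
$$s\,\psi(B_s/\sqrt s)+\int_\varepsilon^s\{\rho(B_x/\sqrt x)-\bar\rho\}\,dx,\qquad s\ge\varepsilon,$$
is therefore a local supermartingale.

Localize, stop at $T\vee\varepsilon$, and drop the nonnegative first term. Dominated convergence gives
$$E\int_\varepsilon^{T\vee\varepsilon}\rho(B_s/\sqrt s)\,ds\le\bar\rho\,ET+\varepsilon E\psi(B_1).$$
Let $\varepsilon\to0$. The final assertion follows by letting $\rho$ increase to $\mathbf 1\{|y|>z\}$. ∎

*Proof of Theorem 2.* 1. *The model.* Let $\lambda_0=L^{-1/4}n^{-1/2}$. For $|\lambda|\le\lambda_0$, put
$$G_\lambda(dt)=G(dt)+\lambda\big\{t^{-2}\mathbf 1_{[t_-,t_+]}(t)\,dt-(t_-^{-1}-t_+^{-1})\,\delta_0(dt)\big\},$$
where $\delta_0$ is the unit mass at zero. Since $g(t)\ge1/(3\ell t)$ and $\lambda_0\ell/t_-\to0$, this is a probability law with $dG_\lambda/dG=1+o(1)$ uniformly.

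Take $p$ uniform. Independently for each $x$, draw $t$ from $G_\lambda$ and set $\tau_x=\pm\tanh t$ with a fair sign. Then $|\tau_x|\le1/L$. The mean $\theta(\lambda)=E[\Theta\mid\lambda]$ is affine, and
$$\theta'=\int_{t_-}^{t_+}\frac{\tanh t}{t^2}\,dt\sim\ell,\qquad\operatorname{Var}(\Theta\mid\lambda)\le\frac{t_+^2}d\le\frac1n.$$

2. *Information in a design.* Condition on the auxiliary randomness. Let $T_x$ be the number of flips of coin $x$, and put $f_\lambda=f+\lambda u$. A possible transcript has probability $\prod_x2^{-T_x}f_\lambda(T_x)$, where each factor is evaluated on that coin's flips. This is a positive polynomial in $\lambda$ on a finite sample space, so the model is regular.

The score is $\sum_x(u/f_\lambda)(T_x)$. Reveal the flips one at a time. Each summand then evolves as a martingale that starts at zero and changes only when its own coin is flipped. The summands are therefore orthogonal, and the Fisher information is $\sum_xE_\lambda[(u/f_\lambda)(T_x)^2]$.

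Generate an infinite sequence of flips for each coin in advance. Given $\lambda$, these $d$ sequences are independent. Conditionally on all sequences but the $x$th, $T_x$ is a bounded stopping time of the $x$th. If $r<\infty$, it is an $r$-stage rule. Since $f_\lambda/f=1+o(1)$, Lemma 8 gives
$$E_\lambda[(u/f_\lambda)(T_x)^2]\le(1+o(1))\,\iota_r\,E_\lambda T_x.$$
As $\sum_xT_x\le n$, the information is at most $(1+o(1))\iota_rn$.

3. *Conclusion.* We have $\pi^2/\lambda_0^2=\pi^2n\sqrt L=o(\iota_rn)$. The van Trees inequality and the triangle inequality give
$$\sqrt{\mathfrak C^{(r)}_{n,d}}\ge(1-o(1))\frac\ell{\sqrt{\iota_rn}}-\frac1{\sqrt n}.$$
Finally,
$$\frac{\ell^2}{\iota_\infty}\sim(1-\eta^2)\varphi(1)L,\qquad\frac{\ell^2}{\iota_r}\sim2(1-\eta)(1-2\gamma)LL_r.$$
Let $D\to\infty$ and then $\eta,\gamma\to0$. ∎

*Proof of Theorem 3.* Combine Theorems 1 and 2 with Proposition 1, taking $n'=\lceil n/\sqrt L\rceil$. ∎

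*Proof of Theorem 4.* For $n\ge2d$, request each cell–arm pair $\lfloor n/(2d)\rfloor$ times and substitute the empirical means into $\Psi$. This one-batch design has risk $O(d/n)$, which is $O(1/n)$ when $d$ is bounded.

Along any subsequence with $d_n\to\infty$, Theorem 3 shows that the risk tends to zero while $n$ times the risk tends to infinity. Every subsequence has a further subsequence on which $d_n$ is bounded or tends to infinity. This proves the first two claims. The third follows from $L_{r+1}/L_r\to0$. ∎

*Proof of Proposition 3.* The class contains the uniform coin problem with $d=n$, so Theorem 2 gives the lower bounds.

For the upper bounds, replace each inner draw $\xi$ by a sign equal to $+1$ with probability $(1+\xi)/2$. This preserves its conditional mean. Use the constructions behind Theorem 1 with the tuning for $d=n$. Then $t_0^{-2}=L^{1/8}$, so every run, including those in Lemma 3, selects its coin by an independent draw of $X$. The bounds in Appendix A are uniform in $\tau$ and are then averaged over the coin. They therefore hold for any law of $X$. ∎
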